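\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,mathpazo}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Collapse of Quantile Stable Mechanisms in Balanced Random Markets with Salaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameter $q$ of a quantile stable mechanism is meant to set a compromise between the two sides of a market. With contracts, every $q>0$ allows obvious manipulations. We ask what is gained in exchange. We study one-to-one markets with $n$ doctors, $n$ hospitals, a fixed finite set of at least two salaries, and i.i.d.\ taste shocks from a class containing the Gumbel, logistic and exponential distributions. With high probability, each stable allocation gives the two sides average ranks $n^{\ell+o(1)}$ and $n^{1-\ell+o(1)}$ for some $\ell$, and any given $\ell\in(0,1)$ is available. We prove that all quantile stable mechanisms with $0<q<1$ select asymptotically the same $\ell$. If shocks are exponential and no salary exceeds the disutility of work, this $\ell$ is asymptotically uniform on $[0,1]$. The median mechanism then favors a random side by a power of $n$, and no choice of $q$ as a function of $n$ restores equity. In contrast, for the whole class of shocks, any given $\ell\in(0,1)$ is attained asymptotically by a polynomial-time stable mechanism that doctors cannot obviously manipulate.

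\bigskip
\noindent\emph{JEL classification:} C78, D47, D63.

\bigskip
\noindent\emph{Keywords:} matching with contracts, quantile stable mechanisms, median stable allocation, random markets, obvious manipulations
\end{abstract}

\section{Introduction}

In a matching market with contracts, an allocation says which doctor works at which hospital, and on what terms. The two sides rank the stable allocations in opposite ways, and the two versions of the Deferred Acceptance (DA) algorithm find the extreme ones \citep{gs,hm}. The best-known way of choosing between the extremes is to list all $k$ stable allocations and give each doctor the $\lceil qk\rceil$-th best of her $k$ outcomes. The result is again stable \citep{ts,sy,chen16}. This is the \emph{$q$-quantile stable mechanism} \citep{chen21}, and $q=1/2$ gives the \emph{median}, which is usually regarded as even-handed.

Such a compromise has a strategic price. \cite{note} show that, with contracts, every quantile stable mechanism other than the doctor-proposing DA is obviously manipulable in the sense of \cite{tm}. They interpret this as a trade-off between robustness to manipulation and equity. We examine the other half of that trade-off. Does $q$ control the compromise? Is the median equitable? Does equity require obvious manipulations?

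We take up these questions in the job market of \cite{ck}, with $n$ agents on each side, a fixed finite set of at least two salaries, and i.i.d.\ taste shocks. The shock distribution is \emph{regular}: its hazard rate is bounded, and is bounded away from zero in the upper tail. An allocation has \emph{level} $\ell$ if the doctors' average rank of their partners is $n^\ell$. With high probability, the hospitals' average rank at a stable allocation of level $\ell$ is $n^{1-\ell+o(1)}$. Level $1/2$ thus treats the sides alike, and we show that stable allocations exist near any given level. We prove three theorems.

\begin{enumerate}
\item \emph{The quantile does not control the level.} All quantile stable mechanisms with $0<q<1$ select the same level, up to $o(1)$. This holds simultaneously for all $q$ between $e^{-n^\gamma}$ and $1-e^{-n^\gamma}$, for any fixed $\gamma\in(0,1/2)$.
\item \emph{With exponential shocks, the level is a lottery.} Suppose that shocks are exponential and no salary exceeds the disutility of work. Then the common level converges in distribution to the uniform law on $[0,1]$, whatever the set of salaries. For example, with probability tending to $1/2$, the median gives one side an average rank at least $\sqrt n$ times that of the other. No deterministic sequence of quantiles $q_n$ makes the level concentrate at an interior point.
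\item \emph{A compromise does not require obvious manipulations.} For regular shocks and each $a\in(0,1)$, there is a polynomial-time stable mechanism that is not obviously manipulable by doctors and whose level converges in probability to $a$.
\end{enumerate}

The first two results have the same origin as the example of \cite{note}: one pair of agents can sign several contracts, and a quantile counts each of them. The number of ways to attach stable salaries to a matching contains a product of many random local factors. A narrow range of levels therefore holds almost all stable allocations, and it captures every interior quantile.

The closest work on random markets concerns the model without salaries. \cite{p89} shows that the expected number of stable matchings is asymptotic to $e^{-1}n\ln n$, and \cite{lp} compute the second moment. \cite{p92} proves that the product of the two average ranks is close to $n$ at all stable matchings, and that an equitable one exists. \cite{abz} extend the product law to heterogeneous logit preferences. Our first two lemmas are coarser versions of Pittel's results that allow for salaries. With continuous transfers, \cite{hr} describe the core of random assignment games. On the deterministic side, \cite{cheng} shows that quantile stable matchings are hard to compute, and \cite{mn} characterize them in many-to-many markets. Obvious manipulations with contracts are studied further by \cite{apr} and \cite{ampr}. We know of no earlier result that locates the quantile stable allocations of a random market with salaries.

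Section \ref{model} gives the definitions. Section \ref{results} states and proves the theorems.

\section{Model}\label{model}

There are sets $D$ of doctors and $H$ of hospitals, with $|D|=|H|=n\ge2$, and a finite set $W$ of $L\ge2$ salaries. The set of contracts is $\mathbf X=D\times H\times W$. Each agent strictly ranks the contracts involving that agent and the outside option $\emptyset$. Contracts ranked above $\emptyset$ are \textbf{acceptable}. An \textbf{allocation} is a set of contracts in which each agent appears at most once. It is \textbf{perfect} if everyone appears. It is \textbf{stable} if its contracts are acceptable to both parties and no contract blocks it, that is, no contract is preferred by both parties to their assignments.

We use the following facts about one-to-one markets with contracts \citep{hm}.
\begin{itemize}
\item[(F1)] The doctor-proposing DA, which we run one proposal at a time, yields the stable allocation that is best for all doctors and worst for all hospitals. The same holds with the sides exchanged.
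\item[(F2)] All stable allocations match the same agents.
\item[(F3)] No doctor can gain by misreporting to the doctor-proposing DA.
\end{itemize}

As in \cite{note}, the hospitals' side is public. A \textbf{mechanism} $\phi$ assigns an allocation to each profile $P=(P_d)_{d\in D}$ of doctors' preferences. It is stable if all its outcomes are.

Suppose that there are $k$ stable allocations. List the $k$ assignments of each agent from best to worst, with repetitions, and let $X^{(j)}$ give each doctor the $j$-th entry of her list. Then $X^{(j)}$ is a stable allocation, and it gives each hospital the $(k+1-j)$-th entry of its list \citep{chen16}.

\begin{definition}
For $q\in[0,1]$, the \textbf{$q$-quantile stable mechanism} $\phi^q$ selects $X^{(j)}$ with $j=\max\{1,\lceil qk\rceil\}$.
\end{definition}

Thus $\phi^0$ is the doctor-proposing DA. The \textbf{option set} $O^\phi(P_d)$ is the set of assignments that $d$ can receive by reporting $P_d$, as the other doctors' reports range over all strict preferences.

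\begin{definition}
A mechanism $\phi$ is \textbf{not obviously manipulable (NOM)} if, for all $d$, $P_d$ and $P'_d$, the worst element of $O^\phi(P'_d)$ is no better than the worst element of $O^\phi(P_d)$, and the best element of $O^\phi(P'_d)$ is no better than the best element of $O^\phi(P_d)$. All comparisons use $P_d$.
\end{definition}

We now make preferences random. The outside option gives utility $0$. The contract $(d,h,w)$ gives
\[
\varepsilon_{dh}+w-c\quad\text{to }d,\qquad \eta_{dh}-w\quad\text{to }h,
\]
where $c$ is the disutility of work and $W\subseteq[0,c]$. The $2n^2$ shocks $\varepsilon_{dh},\eta_{dh}$ are independent with distribution function $F$. Write $\bar F=1-F$.

\begin{definition}
$F$ is \textbf{regular} if it has a density $f$, the tail $\bar F$ is everywhere positive, and the hazard rate $f/\bar F$ is bounded on $\mathbb R$ and bounded away from zero on some interval $[z_0,\infty)$. It is \textbf{exponential} if $\bar F(z)=e^{-\lambda z}$ for $z\ge0$, where $\lambda>0$.
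\end{definition}

The Gumbel, logistic and exponential distributions are regular. Throughout, $F$ is regular, and $F$, $W$ and $c$ stay fixed as $n\to\infty$.\footnote{For regular shocks, $W\subseteq[0,c]$ is a normalization: add a constant to all shocks and salaries, and twice that constant to $c$. For exponential shocks it is a restriction. It says that the salary alone never makes a contract acceptable.} Preferences are strict almost surely. We write \emph{w.h.p.} for ``with probability tending to one'', and we also write $\phi$ for the outcome of $\phi$ at the true random profile.

Doctor $d$ ranks the hospitals from $1$ to $n$ in decreasing order of $\varepsilon_{dh}$. Let $R_D(Y)$ be the doctors' average rank of their partners at $Y$, counting $n$ for an unmatched doctor. Define $R_H(Y)$ in the same way.

\begin{definition}
The \textbf{level} of an allocation $Y$ is $\ell(Y)=\log_nR_D(Y)\in[0,1]$.
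\end{definition}

\section{Results}\label{results}

We first describe the compromises that stability allows. We then determine which of them the quantile stable mechanisms select, and finally return to manipulations.

\subsection{The available compromises}

The \emph{scores} $U_{dh}=\bar F(\varepsilon_{dh})$ and $V_{dh}=\bar F(\eta_{dh})$ of a pair $(d,h)$ are independent and uniform on $[0,1]$. The \emph{cost} of a contract to one of its parties is $\bar F$ evaluated at that party's utility. A strictly cheaper contract is preferred, and a contract with cost below $\bar F(0)$ is acceptable. With $\kappa=\exp(c\sup f/\bar F)$, every contract between $d$ and $h$ satisfies
\begin{equation}\label{cost}
U_{dh}\le\text{cost to }d\le\kappa U_{dh},\qquad V_{dh}\le\text{cost to }h\le\kappa V_{dh}.
\end{equation}
For a perfect allocation $Y$, let $x(Y)$ be the largest cost to a doctor and $y(Y)$ the largest cost to a hospital. The \emph{unrestricted market} has the same rankings of contracts, but all contracts are acceptable. Its stable allocations are perfect.

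We analyze DA by deferred decisions, as in \cite{wilson} and \cite{kmp}. Condition on the sorted list of each doctor's shocks, but not on the hospitals to which they belong. Call the first proposal of a doctor to a hospital a \emph{contact}. Given the past, each contact goes to a uniformly chosen hospital that this doctor has not yet contacted, and reveals an independent uniform score $V$.

\begin{lemma}\label{hyp}
W.h.p., every stable allocation $Y$ of the unrestricted market satisfies $x(Y)y(Y)\le4\ln^5n/n$ and, uniformly in $Y$,
\begin{equation}\label{levels}
x(Y)=n^{\ell(Y)-1+o(1)},\qquad y(Y)=n^{-\ell(Y)+o(1)},\qquad R_H(Y)=n^{1-\ell(Y)+o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $d$, $h$ and $x,y\in(0,1]$ with $xy\ge\ln^5n/n$. We bound the probability that some stable $Y$ costs $d$ more than $x$ and costs $h$ more than $y$. Put
\[
K=\lceil\ln^2n\rceil,\qquad z=\frac{2\kappa^2K}{nx},\qquad m=\Big\lceil\frac{\kappa K}{y}\Big\rceil .
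\]
Then $mz=O(1/\ln n)$, and $z\le y$ for large $n$. The number of hospitals $j$ with $\kappa U_{dj}\le x$ and $\kappa V_{dj}\le z$ is binomial with mean $2K$. Except with probability $e^{-\Omega(K)}$, we can choose a set $J$ of $K$ such hospitals. Condition on the scores of all pairs containing $d$. From now on, count only contacts by the other doctors.

Run DA in the unrestricted market, except that hospitals in $J$ reject all contracts that cost them more than $z$. Suppose that $Y$ exists. It costs each $j\in J$ at most $z$, since otherwise $d$ and $j$ would block. Hence $h\notin J$, and $Y$ is stable in the modified market. By (F2), the run matches every hospital in $J$. By (F1), $h$ weakly prefers $Y$ to every proposal it receives. Therefore,
\begin{quote}
$(*)$\quad at least $K-1$ contacts with $J$ have $V\le z$, and every contact with $h$ has $V>y/\kappa$.
\end{quote}

The probability that $h$ has at least $m$ contacts and the first $m$ all have $V>y/\kappa$ is at most $e^{-K}$. So consider the case in which $h$ has fewer than $m$ contacts. Doctors who have already contacted $h$ then make at most $mK$ further contacts with $J$. When any other doctor contacts $J\cup\{h\}$, she contacts $h$ with conditional probability at least $1/(K+1)$. By Chernoff's bound, the probability that $2m(K+1)$ such contacts occur and fewer than $m$ go to $h$ is at most $e^{-m/4}$. Outside this event, $J$ has at most $3m(K+1)$ contacts. Since $mz\to0$, the probability that $K-1$ of the first $3m(K+1)$ contacts with $J$ have $V\le z$ is $e^{-\Omega(K)}$.

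Thus $(*)$ has probability $e^{-\Omega(K)}$. A union bound over $d$, $h$ and powers of two $x,y$ gives the bound on $x(Y)y(Y)$.

Next, w.h.p.\ every rectangle $[0,s]\times[0,t]$ with $st\le1/(8n)$ contains the scores of fewer than $n/2$ pairs. To see this, apply Chernoff's bound to the rectangles $[0,2^{-i}]\times[0,2^i/(4n)]$ for $0\le i\le\lceil\log_2 4n\rceil$. Hence more than half of the pairs in $Y$ have $U>1/(8ny(Y))$. In particular, $x(Y)y(Y)>1/(8n)$ and $nx(Y)>1/8$.

Again by Chernoff's bound, w.h.p.\ for all $d$ and $u\in[0,1]$ the number of hospitals with $U_{dh}\le u$ lies between $nu/2-\ln^2n$ and $2nu+\ln^2n$. Consequently,
\[
\max\Big\{1,\frac1{32y(Y)}-\ln^2n\Big\}\le R_D(Y)\le2nx(Y)+\ln^2n .
\]
So $R_D(Y)$, $nx(Y)$ and $1/y(Y)$ agree up to a fixed power of $\ln n$. The same argument applies to $R_H(Y)$, $ny(Y)$ and $1/x(Y)$, and \eqref{levels} follows.
\end{proof}

Fix $a\in(0,1)$. A contract \emph{meets the reserve} if it is acceptable to its hospital and costs that hospital at most $n^{-a}$. Let $Y^a$ be the outcome of the doctor-proposing DA when hospitals reject all other contracts.\footnote{\cite{do} use an acceptance threshold to obtain roughly equitable matchings in markets without salaries.} If $Y^a$ is perfect then it is stable, because any blocking contract would also meet the reserve.

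\begin{lemma}\label{reserve}
For each $a\in(0,1)$, w.h.p.\ $Y^a$ is perfect and stable, $\ell(Y^a)=a+o(1)$, and $x(Y^a)\le n^{a-1}\ln^7n$. Moreover, w.h.p.\ all stable allocations are perfect and satisfy \eqref{levels}.
\end{lemma}

\begin{proof}
In the unrestricted market, DA stops at the first proposal to the last empty hospital. The score $V$ of that proposal is uniform, so the doctor-optimal allocation has $y\ge1/\ln n$ w.h.p. Exchanging the sides, the hospital-optimal allocation has $x\ge1/\ln n$ w.h.p. By Lemma \ref{hyp}, all its contracts then meet the reserve.

Now impose the reserve, while doctors still accept all contracts, and let $Y$ be the DA outcome. The hospital-optimal allocation just described remains stable. By (F2), w.h.p.\ $Y$ is perfect, and hence stable in the unrestricted market. Clearly $y(Y)\le n^{-a}$.

Consider the first time at which only one hospital is empty. All its earlier contacts have $\kappa V>n^{-a}$. Its first contact with $\kappa V\le n^{-a}$, if there is one, ends the algorithm, and that score is uniform on $[0,n^{-a}/\kappa]$. So $y(Y)\ge n^{-a}/(\kappa\ln n)$ w.h.p. Lemma \ref{hyp} gives $\ell(Y)=a+o(1)$ and $x(Y)\le n^{a-1}\ln^7n$. This bound tends to zero, so doctors have proposed only acceptable contracts, and $Y=Y^a$.

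By (F2), all stable allocations are then perfect. They are therefore stable in the unrestricted market, and Lemma \ref{hyp} applies.
\end{proof}

Let $\ell_1\le\dots\le\ell_k$ be the levels of the stable allocations.

\begin{lemma}\label{order}
W.h.p., $\ell(X^{(j)})=\ell_j+o(1)$, uniformly in $j$.
\end{lemma}

\begin{proof}
Each doctor weakly prefers $X^{(j)}$ to at least one of the $j$ allocations of lowest level. By \eqref{levels}, $x(X^{(j)})\le n^{\ell_j-1+o(1)}$. Each hospital weakly prefers $X^{(j)}$ to at least one of the $k+1-j$ allocations of highest level, so $y(X^{(j)})\le n^{-\ell_j+o(1)}$. Now apply \eqref{levels} to the stable allocation $X^{(j)}$.
\end{proof}

\subsection{The quantile does not control the level}

By Lemma \ref{order}, two interior quantiles can have different levels only if two separate ranges of levels hold comparable numbers of stable allocations. Salaries make this very unlikely.

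\begin{theorem}\label{collapse}
Let $F$ be regular, $L\ge2$ and $0<\gamma<1/2$. Then
\[
\sup\big\{|\ell(\phi^q)-\ell(\phi^{1/2})|\;:\;e^{-n^\gamma}\le q\le1-e^{-n^\gamma}\big\}\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

For $I=[a,b]\subseteq[0,1]$ with $a<b$, let $Z(I)$ be the number of perfect stable allocations with
\[
x(Y)\le n^{b-1}\quad\text{and}\quad y(Y)\le n^{-a}.
\]
All such intervals are fixed as $n\to\infty$. By Lemma \ref{reserve}, $Z(I)>0$ w.h.p. We set $\ln Z(I)=0$ when $Z(I)=0$.

Consider a perfect allocation that satisfies these two inequalities. By \eqref{cost}, any pair that belongs to it or blocks it has scores in the rectangle
\[
Q(I)=[0,n^{b-1}]\times[0,n^{-a}].
\]
So $Z(I)$ is determined by the pairs in $Q(I)$ and their scores. Let $\mathcal F_t$ be the $\sigma$-field generated by the set of pairs with $U\le n^{t-1}$, together with their scores. Then $Z([a,b])$ is $\mathcal F_b$-measurable.

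A \emph{$\delta$-cover} of an interval $A\subseteq[0,1]$ is a finite family of closed subintervals of $[0,1]$ of length $\delta$ whose interiors, relative to $[0,1]$, cover the closure of $A$. We discard members that miss this closure. There is a $\delta$-cover with at most $|A|/\delta+2$ members. By \eqref{levels}, w.h.p.\ each stable allocation with level in $A$ is counted by $Z(I)$ for some member $I$. Conversely, each allocation counted by $Z(I)$ has level within $o(1)$ of $I$.

\begin{lemma}\label{spread}
Let $I=[a,b]$ have length $\delta<1/3$, and let $0<\gamma<(1-3\delta)/2$. Let $T_n$ be deterministic, or $\mathcal F_t$-measurable for a fixed $t<a$. Then
\[
\Pr\big(|\ln Z(I)-T_n|\le2n^\gamma\big)\to0 .
\]
\end{lemma}

\begin{proof}
Put $s=n^{a-1}$ and $r=n^{-b}$. Both tend to zero. The hazard rate is bounded below in the upper tail, so we can fix $\theta>1$ with the following property for large $n$. Two shocks whose scores both lie in $[s,\theta s]$, or both lie in $[r,\theta r]$, differ by less than the smallest gap between salaries.

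Let $\Gamma$ be the bipartite graph formed by the pairs in $Q(I)$ with $U\le\kappa\theta s$ or $V\le\kappa\theta r$. Its edges are independent, each with probability at most $2\kappa\theta/n$. A \emph{cell} is a connected component of $\Gamma$ with exactly three edges $(d,h)$, $(d,h')$, $(d',h')$, all with scores in $[s,\theta s]\times[r,\theta r]$, such that $U_{dh}<U_{dh'}$.

The expected number of cells is of order $n^4(sr)^3=n^{1-3\delta}$. Distinct cells share no agent. For two disjoint quadruples of agents, the probability that both form cells is $1+O(1/n)$ times the product of the two probabilities. By Chebyshev's inequality, w.h.p.\ there are $\Omega(n^{1-3\delta})$ cells.

By \eqref{cost}, an agent in a cell prefers any contract on an edge of the cell to any contract on another pair in $Q(I)$. Let $Y$ be counted by $Z(I)$. If $Y$ contained $(d,h',w)$, then $(d,h,w)$ would block it. So $Y$ does not match $d$ with $h'$. It must then match $d$ with $h$ and $d'$ with $h'$, since otherwise these pairs would block. Let their salaries be $w$ and $w'$.

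For large $n$, all choices of $w$ and $w'$ are acceptable and satisfy the bounds defining $Z(I)$. The only contracts involving the cell that could block are of the form $(d,h',w'')$. Doctor $d$ prefers such a contract exactly when $w''>w$. Hospital $h'$ prefers it exactly when $w''<w'$, or $w''=w'$ and $V_{dh'}<V_{d'h'}$. The number of unblocked choices of $(w,w')$ is therefore
\[
m_1=\frac{L(L+1)}2\ \text{ if }V_{dh'}<V_{d'h'},\qquad m_2=m_1+L-1\ \text{ otherwise.}
\]
These choices do not interact with the rest of the allocation. If there are $g$ cells, and $B$ of them are of the second kind, then
\[
Z(I)=Z_0\,m_1^{\,g-B}m_2^{\,B},
\]
where $Z_0$ is the corresponding count for the agents outside the cells.

Exchanging $V_{dh'}$ and $V_{d'h'}$ in any collection of cells preserves the distribution of the market, the set of cells and $Z_0$. It also preserves $T_n$, because these pairs have $U\ge s>n^{t-1}$. Condition on everything except the order of these two scores in each cell. Then $B$ is binomial with parameters $g$ and $1/2$, so each of its values has probability $O(g^{-1/2})$. Since $m_2>m_1$, when $Z_0>0$ the event in the statement allows $O(n^\gamma)$ values of $B$. Finally, $Z_0>0$ w.h.p., and $n^\gamma g^{-1/2}\to0$ in probability.
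\end{proof}

\begin{proof}[Proof of Theorem \ref{collapse}]
Take any $\delta>0$ with $\gamma<(1-3\delta)/2$, and a $\delta$-cover of $[0,1]$ with $p$ members. Put $q=e^{-n^\gamma}$, $i=\lceil qk\rceil$ and $j=\lceil(1-q)k\rceil$. At least $qk$ stable allocations have level at most $\ell_i$, so some member $I$ counts at least $qk/p$ of them. Likewise, some member $I'$ counts at least $qk/p$ allocations of level at least $\ell_j$. Both $Z(I)$ and $Z(I')$ are at most $k$, so
\[
|\ln Z(I')-\ln Z(I)|\le n^\gamma+\ln p .
\]
If $\ell_j-\ell_i>3\delta$, then $I$ lies strictly to the left of $I'$. There are finitely many such pairs of members. For each of them, Lemma \ref{spread} with $T_n=\ln Z(I)$ shows that the displayed inequality has vanishing probability. Hence $\ell_j-\ell_i\le3\delta$ w.h.p. As $\delta$ can be arbitrarily small, Lemma \ref{order} completes the proof.
\end{proof}

\subsection{With exponential shocks, the level is a lottery}

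Theorem \ref{collapse} would be good news if the common level were $1/2$. With exponential shocks it is not. A change of salary then multiplies costs by the same factor at every level, and no level is more likely than another to capture the quantiles.

\begin{theorem}\label{lottery}
Let $F$ be exponential, $L\ge2$ and $W\subseteq[0,c]$.
\begin{enumerate}
\item[(i)] For every $q\in(0,1)$, the pair $\big(\log_nR_D(\phi^q),\log_nR_H(\phi^q)\big)$ converges in distribution to $(\xi,1-\xi)$, where $\xi$ is uniform on $[0,1]$.
\item[(ii)] For all $0<a<b<1$,
\[
\limsup_{n\to\infty}\ \sup_{q\in[0,1]}\Pr\big(a\le\ell(\phi^q)\le b\big)\le\frac{b-a}{\min\{b,1-a\}} .
\]
\end{enumerate}
\end{theorem}

In particular, for every deterministic sequence $q_n$ and every $\delta>0$, the two sides' average ranks under $\phi^{q_n}$ are within a factor $n^\delta$ of each other with probability at most $2\delta+o(1)$.

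The proof does not estimate the counts $Z(I)$. It shows that counts for disjoint intervals of equal length behave like independent copies of one random variable. The difficulty is that the corresponding rectangles share many pairs. We use the fact that $Z(I)$ needs only a doctor's ranking of her very best contracts, and not their exact costs.

\begin{lemma}\label{mixing}
Let $F$ be exponential, and let $I_0,\dots,I_M\subseteq[0,1]$ be disjoint closed intervals of the same length $\delta\in(0,1/3)$. Then
\[
\Pr\big(Z(I_0)\ge Z(I_i)\text{ for all }i\big)\to\frac1{M+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the counts have the same distribution.} Doctors rank contracts by $e^{\lambda(c-w)}U$ and hospitals by $e^{\lambda w}V$, with smaller values preferred. A contract is acceptable when this value is below $1$, and the value is then its cost. So, almost surely, $Z([a,b])$ counts the unblocked perfect allocations whose contracts satisfy
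\[
e^{\lambda(c-w)}\frac{U}{n^{b-1}}\le1,\qquad e^{\lambda w}\frac{V}{n^{-a}}\le1 .
\]
Each pair lies in $Q([a,b])$ independently with probability $n^{b-a-1}$, and its rescaled scores are then uniform on the unit square. Hence the law of $Z([a,b])$ depends on the interval only through $b-a$.

\medskip
\emph{Step 2: the counts are nearly independent.} Fix $I=[a,b]$ and $0\le t<a$. We claim that
\begin{equation}\label{indep}
\Pr(E\cap E')-\Pr(E)\Pr(E')\to0,
\end{equation}
uniformly over $E\in\mathcal F_t$ and events $E'$ determined by $Z(I)$.

Put $\beta=(a-t)/2$ and $u_0=n^{t+\beta-1}$. Call a pair in $Q(I)$ \emph{deep} if $U\le u_0$. Let $u_1>\dots>u_m$ be the $U$-scores of the deep pairs of doctor $d$, and put $G_i=\ln(u_{i-1}/u_i)$. Define two records for $d$.
\begin{itemize}
\item $\mathcal L_d$ lists her pairs with $U\le n^{t-1}$ and their scores.
\item $\mathcal R_d$ lists her pairs in $Q(I)$, their $V$-scores, and the $U$-scores of those that are not deep. For the deep pairs it gives their order and the numbers $\min\{G_i,\lambda c+1\}$.
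\end{itemize}
The records $\mathcal L_d$ generate $\mathcal F_t$. The record $\mathcal R_d$ determines how $d$ ranks the contracts on her pairs in $Q(I)$. Indeed, the logarithm of the ratio of two $U$-scores is either known exactly, or known to exceed $\lambda c$, in which case salaries cannot change the comparison. For large $n$, all contracts on deep pairs satisfy the doctor's inequality in Step 1. Thus the records $\mathcal R_d$ determine $Z(I)$.

Call $\mathcal R_d$ \emph{typical} if it lists at most $2n^{b-a}$ pairs, of which at most $m_0=\lceil2/\beta\rceil$ are deep. The expected numbers are $n^{b-a}$ and $n^{-\beta}$, so a record is typical with probability $1-O(n^{-2})$. Condition on all records being typical. This changes probabilities by $o(1)$, and the pairs $(\mathcal L_d,\mathcal R_d)$ remain independent across doctors.

Given the set of deep pairs and their order, the $G_i$ are the spacings of $m$ independent standard exponential variables. They are therefore independent and exponential, with rates at least $1$. By memorylessness, for every typical value of $\mathcal R_d$,
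\[
\Pr\big(\text{some deep pair has }U\le n^{t-1}\mid\mathcal R_d\big)
=\Pr\Big(\sum_iG_i\ge\beta\ln n\,\Big|\,\mathcal R_d\Big)\le m_0e^{\lambda c+1}n^{-\beta/m_0}.
\]
Given $\mathcal R_d$, the scores of the pairs that it does not list are independent and uniform on $[0,1]^2\setminus Q(I)$. Resample the listed pairs from this same distribution. The law of the resulting $\mathcal L_d$ does not depend on $\mathcal R_d$. Resampling changes $\mathcal L_d$ only if a listed pair has $U\le n^{t-1}$ before or after. We have just bounded the first probability, and the second is $O(n^{b-a}n^{t-1})=o(1)$. So any two conditional laws of $\mathcal L_d$, given typical values of $\mathcal R_d$, are within total variation distance $\rho=o(1)$.

A standard argument now bounds the \emph{maximal correlation} of the two records, that is, the supremum of the correlations between a function of one and a function of the other. The operator $Tg=\mathbb E[\mathbb E[g(\mathcal R_d)\mid\mathcal L_d]\mid\mathcal R_d]$ is self-adjoint and positive semidefinite. It multiplies the oscillation $\sup g-\inf g$ by at most $\rho$. For bounded $g$ with mean $0$ and variance $1$, it follows that
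\[
\langle g,Tg\rangle^j\le\langle g,T^jg\rangle\le\rho^j(\sup g-\inf g)\quad\text{for all }j\ge1.
\]
Hence $\operatorname{Var}\mathbb E[g\mid\mathcal L_d]=\langle g,Tg\rangle\le\rho$, and the maximal correlation is at most $\sqrt\rho$.

For independent pairs of random variables, the maximal correlation between the vector of first components and the vector of second components equals the largest maximal correlation of a single pair \citep{wit}. Applying this to $(\mathcal L_d)_{d\in D}$ and $(\mathcal R_d)_{d\in D}$ proves \eqref{indep}.

\medskip
\emph{Step 3: conclusion.} By Lemma \ref{spread} with deterministic $T_n$, the largest atom of the common law of the $Z(I_i)$ tends to zero. For fixed $K$, we can therefore divide the real line into $K$ intervals, depending on $n$, each of probability $1/K+o(1)$. Apply \eqref{indep} repeatedly, starting with the rightmost $I_i$. The indices of the intervals containing $Z(I_0),\dots,Z(I_M)$ converge to independent uniform variables on $\{1,\dots,K\}$. The probability of a tie among these vanishes as $K\to\infty$, which proves the lemma.
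\end{proof}

Let $N(A)$ be the number of stable allocations with level in $A$.

\begin{lemma}\label{race}
Let $F$ be exponential, and let $A,B\subseteq[0,1]$ be disjoint intervals of positive length. Then
\[
\limsup_{n\to\infty}\Pr\big(N(B)\le2N(A)\big)\le\frac{|A|}{|A|+|B|}.
\]
\end{lemma}

\begin{proof}
For small $\delta$, take a $\delta$-cover of $A$ with $p\le|A|/\delta+2$ members. For each member $I$, fix $M\ge(|A|+|B|)/\delta-5$ closed \emph{test intervals} of length $\delta$. Choose them disjoint from each other and from $I$, each inside the interior of $A$ or of $B$.

Suppose that $N(B)\le2N(A)$, and ignore events of vanishing probability. Some member $I$ has $Z(I)\ge N(A)/p$. Each of its test intervals $I'$ satisfies
\[
Z(I')\le\max\{N(A),N(B)\}\le2pZ(I).
\]
By Lemma \ref{spread}, the ratio of $Z(I')$ to $Z(I)$ does not lie in $[1,2p]$. So $Z(I)$ exceeds the counts of all its test intervals. By Lemma \ref{mixing} and a union bound over $I$, this has probability at most $p/(M+1)+o(1)$. Now let $\delta\to0$.
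\end{proof}

\begin{proof}[Proof of Theorem \ref{lottery}]
(i) Fix $a\in(0,1)$. We have $\ell_{\lceil k/2\rceil}\le a$ exactly when $N([0,a])\ge N((a,1])$. By Lemma \ref{race}, this event has probability at most $a+o(1)$, and its complement has probability at most $1-a+o(1)$. Its probability therefore tends to $a$. Lemma \ref{order}, Theorem \ref{collapse} and \eqref{levels} give the claim.

(ii) Take any sequence $q=q_n$, and let $j$ be the index selected by $\phi^q$. The bound is continuous in $a$ and $b$, so by Lemma \ref{order} it is enough to prove it for the event $\ell_j\in[a,b]$. Put $N_1=N([0,a))$, $N_2=N([a,b])$ and $N_3=N((b,1])$. On this event,
\[
N_1\le qk\le N_1+N_2,\qquad N_3\le(1-q)k\le N_2+N_3 .
\]
Suppose first that $q\le1/2$. By Lemma \ref{race}, $\Pr(N_1\le2N_2)\le(b-a)/b+o(1)$. If instead $N_1>2N_2$, then $q>0$ and
\[
\tfrac23qk\le N_1\le N_1+N_2\le\tfrac32qk,\qquad N_3\ge k/4 .
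\]
Take $\delta$-covers of $[0,a]$ and $[b,1]$ with $\delta<(b-a)/3$, each with at most $p$ members. Outside an event of vanishing probability, there are a member $I$ of the first and a member $I'$ of the second with
\[
\frac{2qk}{3p}\le Z(I)\le\frac{3qk}2,\qquad\frac k{4p}\le Z(I')\le k .
\]
Here $I$ lies strictly to the left of $I'$, and $\ln Z(I')=\ln Z(I)-\ln q+O(1)$. By Lemma \ref{spread}, this has vanishing probability. This proves the bound $(b-a)/b$ for $q\le1/2$. For $q>1/2$, exchange $N_1$ with $N_3$ and $q$ with $1-q$ to obtain $(b-a)/(1-a)$.
\end{proof}

\subsection{A compromise without obvious manipulations}

By Lemma \ref{reserve}, a reserve does control the level. However, a reserve could deny a doctor a contract that she can secure by misreporting, whatever the others do. We guard against this with a test. It builds on the worst-case arguments of \cite{tm} and \cite{apr}, in which rivals occupy the positions that a doctor wants.

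Say that $d$ \emph{can be shut out} of a set $A$ of her contracts if the following holds. Each hospital that finds some contract in $A$ acceptable can be given a contract that it prefers to all its contracts in $A$, and the contracts given involve distinct doctors other than $d$. This is a bipartite matching problem.

\begin{definition}
For $a\in(0,1)$, the mechanism $\psi^a$ selects $Y^a$, computed at the reported profile $P$, if $Y^a$ is perfect and every doctor can be shut out of the set of contracts that she prefers to her contract in $Y^a$. Otherwise it selects $\phi^0(P)$.
\end{definition}

\begin{theorem}\label{nom}
Let $a\in(0,1)$. For every $n\ge2$ and all hospital utilities without ties, $\psi^a$ is stable and NOM. Given the contracts that meet the reserve, it is computable in polynomial time. If $F$ is regular, then $\ell(\psi^a)\to a$ in probability.
\end{theorem}

\begin{proof}
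Both possible outcomes are stable. The computation takes two runs of DA and $n$ bipartite matching problems.

\emph{Best case.} If the other doctors report no acceptable contract, $\psi^a$ selects $\phi^0$. A truthful doctor then gets her favorite among $\emptyset$ and the contracts acceptable to their hospitals. No stable mechanism can give her more.

\emph{Worst case.} Fix $P$, $d$ and $P'_d$, and let $Y=\psi^a(P)$. It is enough to find an element of $O^{\psi^a}(P'_d)$ that is no better than her assignment $Y_d$ under $P_d$.

Suppose first that $Y=\phi^0(P)$. We use the familiar limit on successful manipulation \citep[cf.][]{dgs}. Let $z$ be the assignment of $d$ at $\psi^a(P'_d,P_{-d})$. If $z=\emptyset$, we are done. Otherwise this allocation remains stable when $d$ lists only $z$. By (F2), $\phi^0$ gives her $z$ at that report. By (F3), $z$ is no better than $Y_d$.

Suppose next that $Y\ne\phi^0(P)$. Then $d$ can be shut out of the set $A$ of contracts that she prefers to $Y_d$. Let each rival list only the contract used to shut her out, and let the remaining doctors list nothing. No stable allocation at this profile contains a contract of $A$: either its hospital finds it unacceptable, or the hospital blocks with its rival. So $P'_d$ yields an outcome no better than $Y_d$. Hence $\psi^a$ is NOM.

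\emph{Level.} By Lemma \ref{reserve}, it remains to show that $Y^a$ passes the test w.h.p. Put
\[
S_d=\{h:U_{dh}\le n^{a-1}\ln^7n\},\qquad S'_d=\{h\in S_d:V_{dh}\le n^{-a}\}.
\]
W.h.p., $|S_d|\le n/4$ and $|S'_d|\le\ln^8n$ for all $d$.

We claim that w.h.p., for every $d$ and every set $E$ of at most $1+\ln^8n$ doctors, the hospitals $h\in S_d$ can be assigned distinct doctors $i\notin E$ with $\kappa V_{ih}\le n^{-a}$. Condition on the $U$-scores, fix $d$ and $E$, and assign greedily. At least $n/2$ doctors are available at each step, so a step fails with probability at most $\exp(-n^{1-a}/(2\kappa))$. There are only $\exp(O(\ln^9n))$ choices of $d$, $E$ and the step. This proves the claim.

Fix $d$, and let $A$ be the set of contracts that she prefers to $Y^a_d$. By Lemma \ref{reserve} and \eqref{cost}, all their hospitals lie in $S_d$. Run DA with the reserve when $d$ lists only $A$. By (F3), she is unmatched. Consider a hospital at which some contract of $A$ meets the reserve. It belongs to $S'_d$, and by stability it ends this run with a contract that it prefers to all its contracts in $A$. Give each such hospital that contract, and let $E$ consist of $d$ and the doctors used. By the claim, the other hospitals in $S_d$ can be given contracts that meet the reserve, with distinct doctors outside $E$. They prefer these to their contracts in $A$, which do not meet it. So $d$ can be shut out of $A$.
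\end{proof}

\begin{remark}
Theorem \ref{collapse} concerns the exponents of the average ranks. It does not say that different quantiles assign the same partners. Its proof needs $L\ge2$ exactly once, to ensure that $m_2>m_1$ in Lemma \ref{spread}. We also assume sides of equal size throughout. Without salaries, unequal sides leave little room for any compromise \citep{akl}.
\end{remark}

\begin{remark}
Step 1 of Lemma \ref{mixing} relies on an exact symmetry of exponential shocks. We have not determined the law of the common level for other regular distributions, such as the Gumbel, and we do not claim that it is uniform. In Theorem \ref{lottery}(ii), $q$ is chosen before preferences are drawn, as the definition of $\phi^q$ requires. By Lemmas \ref{reserve} and \ref{order}, an index chosen afterwards can reach any interior level.
\end{remark}

\cite{chenman} show that stable mechanisms become more manipulable for an agent as they become less favorable to that agent, and \cite{note} show that with contracts every positive quantile admits obvious manipulations. Both results describe the cost of moving away from the doctor-proposing DA. In the random markets studied here, moving away by means of a quantile gives the designer no control over the level within $0<q<1$, and with exponential shocks it does not deliver equity either. The mechanism $\psi^{1/2}$ is stable and NOM, and w.h.p.\ it gives both sides average rank $n^{1/2+o(1)}$. In these markets, equity in this sense is compatible with the absence of obvious manipulations.

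\end{document}
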